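# Waring's Problem for Polynomials with Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Summary.** A one-hidden-layer network with activation $z\mapsto z^k$, whose neurons compute polynomials of degree $d$, is a sum of $k$-th powers. Conventional neurons have $d=1$ and quadratic neurons have $d=2$. Finding the width needed to represent every univariate polynomial of degree $kd$ is therefore a form of Waring's problem. We consider four questions: (1) Are $k$ neurons always enough? (2) How much harder than a generic target is the worst target? (3) Can fewer than $k$ real quadratic neurons suffice? (4) Does the identity function need $k$ neurons, whatever their degree? Four theorems answer them. Width $k$ always suffices over $\mathbb C$, which proves the upper bound in Shapiro's conjecture on the maximal $k$-rank of binary forms. For each $d\ge2$, the worst-case width is $kd/(d+1)+O_d(1)$, so the conjectured equality fails for large $k$. For even $k$, $\lfloor 3k/4\rfloor+3$ real quadratic neurons suffice. Finally, every complex polynomial is a sum of $2k/3+O(1)$ $k$-th powers of polynomials, and likewise for entire functions. This disproves the conjectures of Hurwitz and Heilbronn.

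## 1. Introduction

The expressive power of a network depends on what a single neuron can compute. Fan, Xiong and Wang [1] studied neurons in which the inner product is replaced by a quadratic function. Their central construction represents a polynomial exactly: the fundamental theorem of algebra splits it into factors, neurons hold these factors up to offsets, and further layers multiply them and remove the offsets. Here we bring quadratic neurons to networks with one hidden layer and a power activation, where exact representation is a question about sums of powers [2]. The proof of our first theorem also factors the target.

Let $R(k,d)$ be the least $r$ such that every complex polynomial of degree at most $kd$ equals $g_1^k+\dots+g_r^k$ with $\deg g_i\le d$. This is the maximal $k$-rank of binary forms of degree $kd$. Fröberg, Ottaviani and Shapiro [3] proved that $k$ terms suffice for a generic target. Lundqvist, Oneto, Reznick and Shapiro [4] showed that the exact generic number is
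$$G(k,d)=\left\lceil\frac{kd+1}{d+1}\right\rceil .$$
Shapiro conjectured that $R(k,d)=k$ for all $k$ and $d$ [4, 5]. This is classical for $d=1$ and for $k=2$, and it was proved in [4] for $(k,d)=(3,2)$. The best general upper bound that we know of is $2G(k,d)$, due to Blekherman and Teitler [6].

An older problem places no limit on the degrees. Let $W(k)$ be the least number of $k$-th powers in $\mathbb C[t]$ whose sum is $t$. By substitution, $W(k)$ powers then suffice for every polynomial. Finite differences give $W(k)\le k$. Newman and Slater [7] record S. Hurwitz's conjecture that $k$ is minimal, and Heilbronn's conjecture that it remains minimal for entire functions (see also [8]). The known lower bounds are of order $\sqrt k$ [7, 9].

This leads to four questions. (1) Is $R(k,d)\le k$? (2) How large is $R(k,d)-G(k,d)$? (3) Can real quadratic neurons reach a width below $k$? (4) Is $W(k)=k$?

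Our first theorem answers (1) affirmatively. We split off one factor of the target and use $k$ slightly offset copies of it as neurons. The second theorem shows that the gap in (2) is bounded in $k$ for every $d\ge2$, whereas for conventional neurons it is about $k/2$. The third gives an explicit width with real weights. The fourth answers (4) negatively, for all large $k$ and already for $k=14$.

Several earlier works are close to ours. Molluzzo (see [7]) and Reznick [10] found short linear dependences among $k$-th powers. We use two known identities of this kind, and our contribution is to deform them into representations of arbitrary targets. The offsets in Theorem 1 resemble the smoothing of combs of rational curves [11]. Kayal et al. [12] proved lower bounds for sums of powers of low-degree polynomials. Evaluation with preprocessing [13, 14] also represents every polynomial exactly, but counts multiplications in circuits of unrestricted depth.

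## 2. Preliminaries

**One-hidden-layer Networks:** Let $\mathcal P_n$ be the space of polynomials in $t$ of degree at most $n$, identified with the binary forms of degree $n$. For $k\ge2$ and $d\ge1$, networks of width $r$ compute the set
$$\Sigma_r=\Big\{\sum_{i=1}^r w_ig_i^k:\ w_i \text{ scalars},\ g_i\in\mathcal P_d\Big\}\subseteq\mathcal P_{kd}.$$
This set is closed under scalar multiplication, and $\Sigma_r+\Sigma_{r'}=\Sigma_{r+r'}$. The field is $\mathbb C$ unless stated otherwise. Over $\mathbb C$ the weights can be absorbed into the $g_i$, so counting dimensions gives $R(k,d)\ge G(k,d)$.

**Change of Variable:** If $\alpha\delta\ne\beta\gamma$, the map
$$f\mapsto(\gamma t+\delta)^{kd}f\Big(\frac{\alpha t+\beta}{\gamma t+\delta}\Big)$$
is a linear automorphism of $\mathcal P_{kd}$ that carries each $\Sigma_r$ onto itself.

**Block:** An *$(r,N)$-block* for the exponent $k$ over a field $\mathbb F$ consists of nonzero weights $w_1,\dots,w_r\in\mathbb F$ and polynomials $g_1,\dots,g_r\in\mathcal P_d$ such that

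- (B1) $\sum_i w_ig_i^k\equiv0\pmod{t^N}$;
- (B2) the space $\sum_i g_i^{k-1}\mathcal P_d$ maps onto $\mathbb F[t]/(t^N)$.

**Persistence of Zeros:** An isolated zero of a holomorphic map from an open subset of $\mathbb C^n$ to $\mathbb C^n$ has positive local degree [15, Appendix B]. Hence every continuous map that is sufficiently close to it, uniformly on a fixed neighborhood of that zero, also has a zero.

**Three Primes Theorem:** Fix an even $q$, an integer $b$ coprime to $q$, and $\eta>0$. Every sufficiently large $M\equiv3b\pmod q$ is a sum of three primes $p_i\equiv b\pmod q$ with $|p_i-M/3|\le\eta M$. This standard form of Vinogradov's theorem follows from [16, Corollary 1.7], applied to $qx+b$, $qy+b$ and $M-2b-qx-qy$ on a square.

**Nagura's Theorem [17]:** For every integer $n\ge25$ there is a prime between $n$ and $6n/5$.

## 3. Four Theorems

We state all the results here and prove each in its own subsection.

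*Theorem 1: For all $k\ge2$ and $d\ge1$, we have $R(k,d)\le k$. Equality holds if $d=1$ or $d\ge k-1$.*

*Theorem 2: For every $d\ge2$ there is $k_0(d)$ such that, for all $k\ge k_0(d)$,*
$$G(k,d)\le R(k,d)\le G(k,d)+7d^4 .$$

*Theorem 3: Let $k\ge4$ be even, and let the field be $\mathbb R$ or $\mathbb C$. Every polynomial of degree at most $2k$ is a linear combination of $\lfloor3k/4\rfloor+3$ $k$-th powers of polynomials of degree at most two.*

*Theorem 4: We have $W(k)\le 2k/3+O(1)$. Moreover, $W(k)<k$ for every even $k\ge14$ and for every $k\ge74$. Every entire function is a sum of $W(k)$ $k$-th powers of entire functions.*

### 3.1 Theorem 1

**Key Idea for Proving Theorem 1:** For $k=2$, factorization is all that is needed, because $f=gh$ gives $4f=(g+h)^2-(g-h)^2$. For general $k$ we again choose a factor $g$ of degree $d$, and take $k-1$ offset copies of it together with $g$ itself. After division by $g^k$, there are $k$ polar coefficients to match at each root. The offsets control $k-1$ of them. The last is controlled by moving the root, which works because the root starts at a zero of $f$.

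**Lemma 1:** *If a nonzero $f\in\mathcal P_{kd}$ has $d$ distinct roots $\alpha_1,\dots,\alpha_d$, then $f\in\Sigma_k$.*

Proof: Let $a=(a_1,\dots,a_d)$ range over a compact neighborhood of $\alpha=(\alpha_1,\dots,\alpha_d)$ on which the coordinates stay distinct. Let $v=(v_{ij})$ range over the unit ball of $\mathbb C^{(k-1)\times d}$. For small $\rho>0$, put
$$g_a=\prod_{j=1}^d(t-a_j),\qquad u_i=\sum_{j=1}^d\frac{v_{ij}}{t-a_j},\qquad E=\sum_{i=1}^{k-1}(1+\rho u_i)^k-\rho^{k-1/2}\frac{f}{g_a^k}.$$
The rational function $E$ is bounded at infinity. Its only possible poles are the $a_j$, of order at most $k$. For $1\le l\le k$, let $E_{jl}$ and $e_{jl}(a)$ be the Laurent coefficients of $(t-a_j)^{-l}$ in $E$ and in $f/g_a^k$ respectively. They are holomorphic in $(v,a)$, and
$$e_{jk}(a)=f(a_j)/g_a'(a_j)^k .$$

The function $u_i^s$ has a pole of order at most $s$ at $a_j$, and its coefficient of $(t-a_j)^{-s}$ is $v_{ij}^s$. The binomial theorem therefore gives, uniformly in $(v,a)$,
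$$E_{jl}=\binom kl\rho^l\sum_{i=1}^{k-1}v_{ij}^l+O(\rho^{l+1})-\rho^{k-1/2}e_{jl}(a).$$
Let $H_\rho(v,a)$ have the components $\rho^{-l}E_{jl}$ for $l<k$, and $\rho^{1/2-k}E_{jk}$. It has $kd$ variables and $kd$ components. As $\rho\to0$, it converges uniformly to the holomorphic map $H_0$ with components
$$\binom kl\sum_{i=1}^{k-1}v_{ij}^l\quad(1\le l\le k-1),\qquad -\frac{f(a_j)}{g_a'(a_j)^k}.$$
By Newton's identities, the first group vanishes only at $v=0$. Near $\alpha$, the second group vanishes only at $a=\alpha$. Thus $(0,\alpha)$ is an isolated zero of $H_0$, and $H_\rho$ has a zero for some $\rho>0$.

At that zero $E$ has no poles, so it is a constant $c$. Multiplying by $g_a^k$ gives
$$\rho^{k-1/2}f=\sum_{i=1}^{k-1}(g_a+\rho g_au_i)^k-c\,g_a^k .$$
Each $g_au_i$ is a polynomial of degree less than $d$. Hence $f\in\Sigma_k$. ∎

The next lemma is the classical dual form of Hermite interpolation.

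**Lemma 2:** *Let $\mathbb F$ be an infinite field of characteristic zero or greater than $n$. Let $\ell_i$ be pairwise non-proportional binary linear forms, and let $1\le N_i\le n+1$. If $V_i$ is the space of forms of degree $n$ divisible by $\ell_i^{\,n+1-N_i}$, then*
$$\dim\sum_iV_i=\min\Big(n+1,\sum_iN_i\Big).$$

Proof: After a change of variable, assume $\ell_i=t-a_i$. To a linear functional $\lambda$ on $\mathcal P_n$, associate the polynomial $\Lambda(a)=\lambda((t-a)^n)$. This is an isomorphism onto the polynomials of degree at most $n$, since no $\binom nj$ vanishes. The functional annihilates $V_i$ exactly when $\Lambda$ vanishes to order at least $N_i$ at $a_i$. So the annihilator of $\sum V_i$ has dimension $\max(0,n+1-\sum N_i)$. ∎

**Proof of Theorem 1:** We use induction on $d$. Let $f\neq0$. After a change of variable, $f$ has degree exactly $kd$ and splits into $kd$ linear factors. If it has at least $d$ distinct roots, as it always does when $d=1$, Lemma 1 applies. Otherwise some root $\alpha$ has multiplicity greater than $k$, and $f=(t-\alpha)^kf_1$ with $f_1\in\mathcal P_{k(d-1)}$. Represent $f_1$ by induction and multiply each neuron by $t-\alpha$.

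If $d\ge k-1$, then $G(k,d)=k$, which gives equality. For $d=1$, Lemma 2 shows that the space $y^{k-1}\langle x,y\rangle$ is independent of the $k$-th powers of any $k-1$ linear forms that are proportional neither to $y$ nor to each other. Hence $xy^{k-1}\notin\Sigma_{k-1}$. ∎

### 3.2 Theorem 2

**Key Idea for Proving Theorem 2:** An $(r,N)$-block lets $r$ neurons control $N$ coefficients while disturbing the others arbitrarily little. Blocks placed at different points can control all coefficients, and then a fixed-point argument removes the error. We need blocks with $N\approx(d+1)r$, so that almost no parameter is wasted. Molluzzo's identity supplies one, but only for the exponent $dm$, where $m$ sets its size. In characteristic $p$, low-order coefficients depend on the exponent only modulo $p$. This transfers the block to the exponent $k$, and (B2) lets us lift it to $\mathbb C$.

**Lemma 3:** *Over $\mathbb R$ or $\mathbb C$, suppose there are $(r_i,N_i)$-blocks for the exponent $k$, $i=1,\dots,s$, with $1\le N_i\le kd+1$ and $\sum N_i\ge kd+1$. Then $\Sigma_r=\mathcal P_{kd}$ for $r=\sum r_i$.*

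Proof: First consider a single $(r_0,N)$-block. Fix its weights, and let the tuple $\theta=(g_1,\dots,g_{r_0})$ vary near its given value $\theta_0$. Write
$$\Phi(\theta)=\sum_\nu w_\nu g_\nu^k=\sum_j\varphi_j(\theta)t^j .$$
The derivative of $\Phi$ is $(h_\nu)\mapsto k\sum w_\nu g_\nu^{k-1}h_\nu$. By (B1) and (B2), the map $(\varphi_0,\dots,\varphi_{N-1})$ vanishes at $\theta_0$ and is a submersion there. It therefore has a continuous local right inverse $\sigma$ with $\sigma(0)=\theta_0$.

For $b=\sum_{j<N}b_jt^j$ in a fixed bounded set and small $\varepsilon>0$, define
$$\Psi_\varepsilon(b)(t)=\varepsilon^{1/2-N}\,\Phi\Big(\sigma\big((\varepsilon^{N-1/2-j}b_j)_{j<N}\big)\Big)(\varepsilon t).$$
The argument of $\sigma$ is $O(\varepsilon^{1/2})$, so this is well defined. It is continuous in $b$ and lies in $\Sigma_{r_0}$. Its coefficient of $t^j$ equals $b_j$ for $j<N$ and is $O(\varepsilon^{1/2})$ for $j\ge N$. Thus $\Psi_\varepsilon(b)\to b$ uniformly.

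Let $\Psi_{i,\varepsilon}$ be this map for the $i$-th block, and let $T_if=(t-i)^{kd}f(1/(t-i))$. The spaces
$$T_i\mathcal P_{N_i-1}=(t-i)^{kd+1-N_i}\mathcal P_{N_i-1}$$
span $\mathcal P_{kd}$ by Lemma 2. Choose linear maps $\pi_i:\mathcal P_{kd}\to\mathcal P_{N_i-1}$ with $\sum T_i\pi_i=\mathrm{id}$, and set $\Psi=\sum_iT_i\circ\Psi_{i,\varepsilon}\circ\pi_i$.

For small $\varepsilon$, $\Psi$ maps the closed unit ball of $\mathcal P_{kd}$ continuously into $\Sigma_r$, with $\|\Psi(b)-b\|\le1/2$. If $\|f\|\le1/2$, then $b\mapsto b-\Psi(b)+f$ maps that ball into itself. Brouwer's theorem gives $b$ with $\Psi(b)=f$. Hence $\Sigma_r$ contains a neighborhood of zero, and by scaling it is the whole space. ∎

**Lemma 4:** *Let $\mathbb F$ be an infinite field of characteristic zero or greater than $nd$. Suppose that $\sum_{i=1}^rw_ig_i^n=0$, with all $w_i$ and all $g_i\in\mathcal P_d$ nonzero, and that $T=\sum g_i^{n-1}\mathcal P_d$ has dimension at least $N$. Then there is an $(r,N)$-block for the exponent $n$ over $\mathbb F$ whose polynomials all have constant term $1$.*

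Proof: Choose $N$ monic elements of $T$ with distinct degrees $n_1<\dots<n_N\le nd$. Their Wronskian has leading coefficient $\prod_{i<j}(n_j-n_i)$, which is nonzero in $\mathbb F$. Choose $t_0$ at which neither this Wronskian nor any $g_i$ vanishes, and replace $t$ by $t+t_0$. The nonzero Wronskian gives (B2), and the identity gives (B1). Finally, divide each $g_i$ by its constant term and adjust $w_i$. ∎

**Lemma 5:** *Let $d\ge2$, $m\ge1$ and $k>dm$. If $k-dm$ has a prime factor $p>d^2m$, then there is an $(m+d+1,\,(d+1)m)$-block for the exponent $k$ over $\mathbb C$.*

Proof: Put $n=dm$ and $N=(d+1)m$, so that $N\le nd<p$. We work first over $\overline{\mathbb F}_p$. Averaging over the $m$-th roots of unity gives Molluzzo's identity
$$\sum_{\zeta^m=1}(1+\zeta t^d)^n=m\sum_{i=0}^d\binom{n}{im}(t^i)^n .$$
It involves $m+d+1$ powers of elements of $\mathcal P_d$, and its weights are nonzero because $p>n$.

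Write $z=t^d$. By Lemma 2, the $2m$ polynomials $(1+\zeta z)^{n-1}$ and $z(1+\zeta z)^{n-1}$ are independent, since $d\ge2$ gives $2m\le n+1$. In particular, for each $1\le e\le d-1$, the $m$ polynomials $t^e(1+\zeta z)^{n-1}$ are independent. These $d$ families involve different classes of exponents modulo $d$, and all lie in $\sum_\zeta(1+\zeta t^d)^{n-1}\mathcal P_d$. That space therefore has dimension at least $2m+(d-1)m=N$. Lemma 4 gives a block $(w_i,g_i)$ for the exponent $n$ with $g_i(0)=1$.

In characteristic $p$ we have $g_i^p\equiv1\pmod{t^p}$. Since $p\mid k-n$ and $N<p$,
$$g_i^k\equiv g_i^n,\qquad g_i^{k-1}\equiv g_i^{n-1}\pmod{t^N}.$$
So the same data form a block for the exponent $k$.

These data lie in a finite field. Let $\mathcal O$ be the unramified extension of $\mathbb Z_p$ with that residue field, and lift the $w_i$ to units of $\mathcal O$. Condition (B1) is a system of $N$ polynomial equations in the coefficients of the $g_i$. Its Jacobian has rank $N$ modulo $p$, by (B2) and because $k\equiv n\not\equiv0\pmod p$. Hensel's lemma lifts the solution to $\mathcal O$, where some $N\times N$ minor of the Jacobian is a unit.

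Thus the equations (B1), together with the nonvanishing of that minor and of the weights, can be satisfied in a field of characteristic zero. All these conditions have integer coefficients. By the Nullstellensatz they can be satisfied in $\mathbb C$. ∎

**Proof of Theorem 2:** Write $G=G(k,d)$, so that $2k/3\le G\le k$. Put
$$e=\gcd(k,d),\quad k'=k/e,\quad d'=d/e,\quad q=2d,\quad s=d^3 .$$
Since $\gcd(k',d')=1$ and $d'\mid q$, there is a residue $b$ coprime to $q$ with $b\equiv k'\pmod{d'}$. Let $M$ be the largest integer satisfying
$$M\equiv3b\pmod q,\qquad M\le3k'-d'G/s .$$
Then $2k'-q\le M\le3k$. Only finitely many residues $b$ occur for a given $d$. So for all large $k$, the three primes theorem gives $M=p_1+p_2+p_3$ with $p_i\equiv b\pmod q$ and $|p_i-M/3|\le M/(30s)$.

Define the integers $m_i=(k'-p_i)/d'$. They satisfy $k-dm_i=ep_i$ and
$$G/s\le m_1+m_2+m_3\le G/s+2d .$$
Each $m_i$ differs from the mean of the three by at most $k/(10s)$. That mean lies between $2k/(9s)$ and $k/(3s)+d$. For large $k$ it follows that $1\le m_i\le k/(2s)$, and hence
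$$p_i\ge\frac{k-dm_i}{d}>\frac{k}{2d}\ge d^2m_i .$$

Lemma 5 now provides an $(m_i+d+1,(d+1)m_i)$-block for each $i$. Take $s$ copies of each. Their second parameters are each at most $k$, and sum to at least $(d+1)G\ge kd+1$. By Lemma 3,
$$R(k,d)\le s\big(G/s+2d+3(d+1)\big)=G+d^3(5d+3)\le G+7d^4 .$$
The lower bound is the dimension count of Section 2. ∎

### 3.3 Theorem 3

**Key Idea for Proving Theorem 3:** A real quadratic neuron can hold the irreducible factor $1+t^2$. Its $k$-th power is also a combination of only $k/2+1$ other powers, arranged as a regular polygon. This classical identity gives a real block controlling about three quarters of the coefficients. Finite differences control the rest. In this subsection $d=2$.

**Lemma 6:** *For $k=2m$ there is a real $(m+2,\,3m+2)$-block.*

Proof: For $0\le j\le m$, let
$$\phi_j=\frac{\pi j}{m+1},\qquad q_j=(1-t^2)\cos\phi_j+2t\sin\phi_j .$$
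With $t=\tan(\theta/2)$, we have $q_j=(1+t^2)\cos(\theta-\phi_j)$ and $\mathcal P_2=(1+t^2)\langle1,\cos\theta,\sin\theta\rangle$. The nonzero frequencies of $\cos^k\theta$ are $2l$ with $0<|l|\le m$, and summing over the shifts $\phi_j$ cancels each of them. Therefore
$$\sum_{j=0}^mq_j^k=c\,(1+t^2)^k\quad\text{for some } c>0 .$$

The $\ell_j=\cos(\theta-\phi_j)$ are pairwise non-proportional linear forms in $(\cos\theta,\sin\theta)$. By Lemma 2, the functions $\ell_j^{k-1}\cos\theta$ and $\ell_j^{k-1}\sin\theta$ span a space of dimension $k+1$, and the functions $\ell_j^{k-1}$ span a space of dimension $m+1$. The first space is even under $\theta\mapsto\theta+\pi$ and the second is odd. Hence $\sum_jq_j^{k-1}\mathcal P_2$ has dimension $3m+2$, and Lemma 4 applies. ∎

**Lemma 7:** *For every $k\ge2$ and $1\le n\le k$ there is a real $(n+1,\,2n)$-block.*

Proof: Take $g_j=1+jt^2$ and $w_j=(-1)^j\binom nj$ for $0\le j\le n$. Since $\sum_jw_jj^l=0$ for $0\le l<n$, (B1) holds. The coefficient of $t^{2l}$ in $g_j^{k-1}$ is $\binom{k-1}{l}j^l$, and the binomial coefficient is nonzero for $l<n$. By the Vandermonde determinant, the $g_j^{k-1}$ span all even polynomials modulo $t^{2n}$. The $tg_j^{k-1}$ then span the odd ones, which gives (B2). ∎

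**Proof of Theorem 3:** Write $k=2m$ and $n=\lfloor m/2\rfloor$. The blocks of Lemmas 6 and 7 are also blocks over $\mathbb C$, and $3m+2+2n\ge4m+1=2k+1$. Over either field, Lemma 3 gives the width $(m+2)+(n+1)=\lfloor3k/4\rfloor+3$. ∎

**Example:** For $k=14$, the space $\mathcal P_{28}$ has dimension $29$. The polygon block controls $23$ coefficients with $9$ neurons, and the finite-difference block controls $6$ with $4$ neurons. So $13$ real quadratic neurons represent every real polynomial of degree at most $28$. With conventional neurons, the function $t$ alone needs $14$.

### 3.4 Theorem 4

**Key Idea for Proving Theorem 4:** The preceding theorems cover every target, including those of low degree. We regard $t$ as an element of $\mathcal P_{2k}$, so that $W(k)\le R(k,2)$. For an explicit threshold when $k$ is odd, a single prime is enough.

**Proof of Theorem 4:** Theorem 2 gives $R(k,2)\le2k/3+O(1)$. For even $k\ge14$, Theorem 3 gives $R(k,2)\le\lfloor3k/4\rfloor+3<k$.

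Let $k\ge75$ be odd. Nagura's theorem, applied to $\lceil2k/3\rceil$, gives a prime $p$ with $2k/3<p\le(4k+4)/5$. The integer $m=(k-p)/2$ then satisfies $m\ge8$, $6m<k$ and $p>4m$. Take four $(m+3,3m)$-blocks from Lemma 5 and the block of Lemma 7 with $n=k+1-6m$. Their second parameters sum to $2k+2$. Lemma 3 gives
$$R(k,2)\le4(m+3)+(k+2-6m)=k+14-2m<k .$$

Finally, if $t=\sum_ig_i(t)^k$, then $F=\sum_ig_i(F)^k$ for every entire function $F$. ∎

## 4. Discussions and Conclusion

Theorems 1 and 2 decide both directions of Shapiro's conjecture. The upper bound $k$ always holds, and it is attained when $d=1$ or $d\ge k-1$. For each $d\ge2$, equality fails for all large $k$. The two theorems also show that $R(k,d)/G(k,d)\to1$ as $k\to\infty$, uniformly in $d\ge2$: Theorem 1 bounds the ratio by $1+1/d$, and Theorem 2 handles any finite set of values of $d$.

Conventional neurons are thus the exception. By Lemma 2, any $k+1$ non-proportional linear forms have independent $k$-th powers, so the short identities used above do not exist for them. Their worst-case width is about twice the generic width. Quadratic neurons already reduce this penalty to an additive constant.

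Some questions remain open. We do not determine the exact value of $R(k,d)$ for $2\le d\le k-2$, and we have not computed $k_0(d)$ or optimized the constant $7d^4$. The growth of $W(k)$ still lies between order $\sqrt k$ and $2k/3+O(1)$. Only Theorem 3 is proved for real weights, and none of the proofs bounds the size of the weights.
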